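\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myLemma}{Lemma}
\newtheorem{myObs}{Observation}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{QUAESTOR: The Price of Self-Financing in Multi-Requester Mobile Crowd Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-requester crowd sensing, a task needs a team of workers, a worker serves many tasks, and both sides have private information. We ask how much welfare a truthful platform can create if the requesters' payments must cover the workers' wages. Suppose that there are $M$ requesters and $N$ workers, that the workers' task sets and reliabilities are public, and that any $k$ eligible workers suffice for a task. We compare an auction with the value of any plan minus $\alpha$ times its cost. Given a public cap on values, we show that $\alpha=\Theta(k\log M)$ is \emph{necessary and sufficient} for obtaining any fixed fraction in $(0,1)$ of this benchmark, up to an additive loss of three times the cap. The upper bound is attained by a deterministic, truthful, individually rational auction that never runs a deficit but uses exact optimization. The lower bound holds even under Bayesian incentive and budget constraints. For integer values, a second deterministic auction has the same incentive and budget properties, runs in \emph{polynomial time}, and needs neither a prior nor a cap. It has $\alpha=O(k\log^2M\log N)$, and its additive loss is nearly linear in the largest single value in the plan. Finally, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time auction with these properties attains $\alpha=O(\log M)$, even for $k=2$.
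\end{abstract}

\section{Introduction}

Mobile crowd sensing (MCS) platforms buy observations from people who carry sensors and sell conclusions to those who need them. One observation is seldom reliable, so a conclusion draws on several workers. One trip can yield many observations, so a worker's cost is shared by several requesters. Jin, Su and Nahrstedt \cite{JSN} modeled this market in their CENTURION framework. They proved that its social welfare admits no polynomial-time multiplicative approximation unless $\mathrm{P}=\mathrm{NP}$, and they gave a truthful double auction whose welfare is non-negative.

That leaves two basic questions for a platform. Does the auction create substantial welfare, and can it pay its workers? The auction of \cite{JSN} can fail on either count (Section~\ref{sec:eval}). The second question is hard even with unlimited computation. Each worker in a team can hold out for the value of the whole task, while each requester would like the others to pay for the team.

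In the market for identical goods, McAfee \cite{McAfee} removes the deficit by giving up one trade. With shared teams, no constant fraction of the optimal welfare can be guaranteed, even in large markets (Theorem~\ref{th:lower}). The question is then \emph{by what factor the value of a sensing campaign must exceed its cost before the campaign can finance itself}. We call an auction $(\rho,\alpha,\Delta)$-efficient if its welfare is at least $\rho(v(S)-\alpha c(T))-\Delta$ whenever workers $T$, of total cost $c(T)$, can serve requesters $S$, of total value $v(S)$.

We answer the question with QUAESTOR\footnote{A quaestor was a Roman official in charge of the treasury.}, a pair of double auctions built on one fee mechanism. Both are deterministic, truthful and individually rational, and neither runs a deficit at any bid profile. As in \cite{JSN}, the private information consists of one value per requester and one cost per worker. There are $M$ requesters with integer values and $N$ workers, and any $k$ eligible workers suffice for a task. Our contributions are as follows.
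\begin{itemize}
\item \textbf{The threshold.} With a public cap $\bar v$ on values and exact optimization, our first auction is $(1-\eps,O(\eps^{-1}k\log M),3\bar v)$-efficient (Theorem~\ref{th:exact}). Its factor $\alpha$ is optimal in $k$ and $M$, and optimal in $\eps$ up to $O(\log(1/\eps))$. The lower bound allows randomization, Bayesian constraints and a much larger additive loss (Theorem~\ref{th:lower}).
\item \textbf{A polynomial-time, prior-free auction.} Our second auction needs no cap. It has $\rho=1-\eps$, $\alpha=O(\eps^{-1}k\log^2M\log N)$ and $\Delta=8v_S(\log_2v_S+2)^2$, where $v_S$ is the largest value in $S$ (Theorems~\ref{th:truth}--\ref{th:welfare}). Under the accuracy rule of \cite{JSN}, a variant replaces $k$ by $1/\eta$ against plans that exceed the required score by a factor $1+\eta$.
\item \textbf{A separation.} Unless $\mathrm{NP}=\mathrm{RP}$, the threshold cannot be reached in polynomial time, even for $k=2$ (Theorem~\ref{th:hard}).
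\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:design} contains the mechanisms and the lower bounds. Section~\ref{sec:eval} compares our auctions with two baselines, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Efficient, truthful and voluntary trade generally requires a subsidy \cite{MS}. Trade reduction \cite{McAfee} and its extensions to supply chains and other constraints \cite{BW,GGP,DRT} avoid the subsidy by using competing traders to set prices. In our markets a worker may have no competitor. With independent priors, a constant fraction of the gains from trade is attainable in bilateral trade \cite{DMSW}. The tight fraction $1/2$ is now known for matching markets \cite{BLWZ} and for multidimensional markets \cite{BCWWX}. In those models each trade has one buyer and one seller, and costs add across trades. Theorem~\ref{th:lower} concerns markets where both conditions fail.

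Cost-sharing mechanisms \cite{MoulinShenker,RS,GS,FLSS} recover a \emph{known} shared cost, and a logarithmic loss is unavoidable there \cite{DMRS}. Deng et al.\ \cite{Deng} treat the opposite case, with private costs and a \emph{known} submodular value, and prove bicriteria guarantees of the form used here. Closest to our problem, Gollapudi, Kollias and Shameli \cite{GKS} study cost sharing with private information on both sides. Their mechanisms use a prior, and their budget balance and individual rationality hold ex ante. We know of no earlier welfare guarantee for general shared teams that is prior-free and has both properties ex post.

Several of our tools are borrowed. The fee mechanism uses equal cost sharing \cite{MoulinShenker} and consensus estimates \cite{GH}. It obtains determinism from the permutation-parity device of Aggarwal et al.\ \cite{Aggarwal}, who used it to derandomize a consensus auction. We add a scale estimate that remains stable for unbounded bids. Our hiring procedure is a descending clock in the sense of \cite{MilgromSegal}. Theorem~\ref{th:lower} multiplies two known obstacles: the holdout problem \cite{MP} and the equal-revenue bound of \cite{DMRS}. The use of sets at many scales in Theorem~\ref{th:hard} is inspired by \cite{DFHS}.

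\section{Preliminaries}\label{sec:prelim}

This section describes the market, the accuracy requirement, the auction and our objectives.

\subsection{System Overview}

There are requesters $\cR=\{1,\dots,M\}$, each identified with her one task, and workers $\cW=\{1,\dots,N\}$. A hired worker $i$ executes a public set $\Gamma_i\subseteq\cR$ of tasks. The workers \emph{eligible} for task $j$ are $\cW_j=\{i:j\in\Gamma_i\}$. For a vector $x$ and a set $S$, we write $x(S)=\sum_{j\in S}x_j$. Throughout,
\[
H=\sum_{n=1}^M\frac1n,\quad L=\lceil\log_2M\rceil+1,\quad h=\lceil\log_2N\rceil+1 .
\]

\subsection{Reliability Level Model}

\begin{myDef}[Accurate Teams]
Each task $j$ has a public family $\cF_j$ of \emph{accurate} sets of workers. The family is closed under supersets, $\emptyset\notin\cF_j$, and whether $X\in\cF_j$ depends only on $X\cap\cW_j$. A \emph{team bound} is a public integer $k$ such that $|X\cap\cW_j|\ge k$ implies $X\in\cF_j$ for all $j$. A \emph{plan} is a pair $(S,T)$ with $S\subseteq\cR$, $T\subseteq\cW$ and $T\in\cF_j$ for all $j\in S$.
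\end{myDef}

The main example is the \emph{score rule} of \cite{JSN}. Worker $i$ labels task $j$ correctly with probability $\theta_{i,j}$, and the permitted error probability is $\beta_j$. With $q_{i,j}=(2\theta_{i,j}-1)^2$ and $Q_j=2\ln(1/\beta_j)$, the set $X$ is accurate if
\[
\sum_{i\in X\cap\cW_j}q_{i,j}\ge Q_j .
\]
If all eligible workers have $\theta_{i,j}\ge\theta_0>1/2$, then $\lceil\max_jQ_j/(2\theta_0-1)^2\rceil$ is a team bound. Our auctions work for any families $\cF_j$, and our running times count a membership test as one step. Our lower bounds use only the score rule.

\subsection{Auction Model}

Requester $j$ has a private value $v_j$ and bids $a_j$. Both are non-negative integers, measured in the smallest unit of currency. A market has \emph{cap} $\bar v$ if they are publicly restricted to be at most $\bar v$. Worker $i$ has a private cost $c_i\ge0$ and bids $b_i\ge0$.

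An auction outputs a plan $(\mathcal{S_R},\mathcal{S_W})$ of winners, together with real-valued payments. A winning requester's utility is her value minus her payment, and a winning worker's utility is her wage minus her cost. Losers in our auctions neither pay nor receive anything. The \emph{social welfare} is $v(\mathcal{S_R})-c(\mathcal{S_W})$. As in \cite{JSN}, it includes the platform's profit.

\subsection{Design Objectives}

\begin{myDef}[Admissibility]
An auction is \emph{admissible} if it has the following three properties.
\begin{itemize}
\item \emph{Truthfulness}: truthful bidding is a dominant strategy.
\item \emph{Individual rationality}: a truthful bidder has non-negative utility.
\item \emph{No deficit}: at every bid profile, the requesters pay at least the total wages.
\end{itemize}
A possibly randomized auction is \emph{Bayesian admissible} for a product prior if three weaker conditions hold. Truthful bidding is a Bayesian equilibrium, every type has non-negative expected utility, and the expected profit is non-negative.
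\end{myDef}

An admissible auction is Bayesian admissible for every product prior. So is a randomized auction that has the three properties in expectation over its coins.

\begin{myDef}[Efficiency]
Let $\rho\in(0,1]$ and $\alpha\ge1$. An auction is \emph{$(\rho,\alpha,\Delta)$-efficient} if, for all values and costs and every plan $(S,T)$, its expected welfare under truthful bidding is at least
\begin{equation}\label{eq:eff}
\rho\big(v(S)-\alpha\,c(T)\big)-\Delta .
\end{equation}
\end{myDef}

To interpret this, let $\rho=1-\eps$ and suppose that an optimal plan has $v(S)\ge\alpha c(T)/\eps$ and $v(S)\ge\Delta/\eps$. Then \eqref{eq:eff} is at least $1-3\eps$ times the optimal welfare.

\section{Design Details}\label{sec:design}

Both auctions first hire workers at wages that are small compared with the value created. They then recover the wages through fees that few requesters, measured by value, refuse. For the mechanisms, fix $\eps\in(0,1/2]$ and put
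\[
\delta=\frac{\eps}{4H},\qquad\gamma=\frac\delta3=\frac{\eps}{12H}.
\]

\subsection{Fee Mechanism}

\subsubsection{Proposed Mechanism}

Let $G\subseteq\cR$ have non-negative real bids. Rank its members by decreasing bid, with ties going to the smaller index. Let $t_s(G)$ be the total bid that remains after the $s$ highest-ranked members are deleted, or $0$ if none remain. The \emph{scale} $z(G)$ is the number of integers $s\ge1$ with $t_s(G)\ge2^s$. Since $t_s(G)$ is non-increasing in $s$, the scale $z=z(G)$ satisfies
\begin{equation}\label{eq:scale}
t_{z+1}(G)<2^{z+1},\qquad t_z(G)\ge2^z\ \text{ if }z\ge1 .
\end{equation}
Let $\mathrm{inv}(G)$ count the pairs $j<j'$ in $G$ with $a_j<a_{j'}$. Let $\mathrm{pos}(j)$ be the position of $j$ when $G$ is listed by index.

\begin{algorithm}[h]
\small
\KwIn{a set $G$ and its bids}
\KwOut{a fee $\pi_j$ for each $j\in G$}
\ForEach{$j\in G$}{
$G'\leftarrow G\setminus\{j\}$\;
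$\chi_j\leftarrow(\mathrm{pos}(j)+\mathrm{inv}(G'))\bmod2$\;
$z_j\leftarrow$ the element of $\{z(G'),z(G')+1\}$ of parity $\chi_j$\;
$P_j\leftarrow\delta2^{z_j}$\;
$m_j\leftarrow$ the largest $m\ge1$ such that at least $m-1$ members of $G'$ bid at least $P_j/m$\;
$\pi_j\leftarrow P_j/m_j$\;
}
\caption{Fee Mechanism}\label{al:fee}
\end{algorithm}

In Algorithm~\ref{al:fee}, a revenue target $P_j$ is computed for each requester from the other bids, and she is asked for an equal share of it. She \emph{accepts} if $a_j\ge\pi_j$. The parities $\chi_j$ ensure that enough requesters are given the same target.

\subsubsection{Analysis}

\begin{myLemma}\label{le:fee}
Let $z=z(G)$.
\begin{enumerate}
\item[(a)] The fee $\pi_j$ does not depend on $a_j$.
\item[(b)] The bids of those who refuse total at most $(\eps/2)2^z$.
\item[(c)] If $z\ge1$, the accepted fees total at least $\gamma2^z$.
\end{enumerate}
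\end{myLemma}

\begin{proof}
Part (a) is immediate. For the other parts we need three facts.

First, for $G'=G\setminus\{j\}$ we have $t_{s+1}(G)\le t_s(G')\le t_s(G)$. Hence $z(G')\in\{z-1,z\}$. It follows that $z_j\le z+1$ always, and that $z_j=z$ whenever $\chi_j\equiv z\pmod2$.

Second, let $x$ members have both a smaller index and a smaller bid than $j$, and let $y$ members have both a larger index and a larger bid. Then $\mathrm{rank}(j)=\mathrm{pos}(j)-x+y$ and $\mathrm{inv}(G)=\mathrm{inv}(G')+x+y$. So $\chi_j\equiv\mathrm{rank}(j)+\mathrm{inv}(G)\pmod2$, and the parities alternate along the ranking.

Third, for $P>0$, let $m(P)$ be the largest $m$ such that the $m$th highest bid is at least $P/m$, or $0$ if there is none. A member of rank $n>m(P)$ bids less than $P/n$. If $\mathrm{rank}(j)\le m(P)$ and $P_j\le P$, then $m_j\ge m(P)$, so $j$ accepts. If moreover $P_j=P$, then $m_j=m(P)$. Indeed, $j$ and $m_j-1$ others bid at least $P/m_j$, which gives $m_j\le m(P)$.

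For (b), take $P=\delta2^{z+1}$, which bounds every $P_j$. Only members of rank greater than $m(P)$ can refuse. Their bids total at most $PH=(\eps/2)2^z$.

For (c), take $P=\delta2^z$ and $m=m(P)$. If $m\le1$, then $t_1(G)\le PH<2^z\le t_z(G)$, which is impossible. So $m\ge2$. At least $\lfloor m/2\rfloor\ge m/3$ of the top $m$ members have $\chi_j\equiv z$. Each of them accepts the fee $P/m$, and together they pay at least $P/3$.
\end{proof}

\subsection{Incentive Mechanism}

We state the design problem, prove the two lower bounds, and then present and analyze the auctions.

\subsubsection{Mathematical Formulation}

Given $\rho$, $k$ and $M$, we seek the least $\alpha$ for which an admissible $(\rho,\alpha,\Delta)$-efficient auction exists, with $\Delta$ comparable to the value of one task. The lower bounds use markets with cap $\bar v\le\sqrt M$ and allow $\Delta=M^{3/4}$. For large $M$, this exceeds the additive loss of both our auctions.

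\subsubsection{Hardness Proof}

Let $r=\lfloor\frac12\log_2M\rfloor$ and $\bar v=2^r$. For $\zeta\in[0,1/3]$, let $\cD_\zeta$ be the distribution on $\{1,2,4,\dots,\bar v\}$ with $\Pr[v\ge2^n]=((1+\zeta)/2)^n$ for $0\le n\le r$. Its mean is
\begin{equation}\label{eq:mean}
1+\tfrac12\sum_{n=1}^r(1+\zeta)^n .
\end{equation}
The next statement is a discrete form of Myerson's payment bound \cite{Myerson}. All observations are proved in the appendices.

\begin{myObs}\label{ob:rev}
In a Bayesian admissible auction, let a requester have value $v\sim\cD_\zeta$, and let $x$ indicate that she wins. Her expected payment is at most $1+3\zeta\,\E[v(1-x)]$. It is also at most $\E[vx\one\{v=\bar v\}]$.
\end{myObs}

\begin{myTheo}\label{th:lower}
Fix $\eps\in(0,1)$, and let $M$ be sufficiently large in terms of $\eps$. For all $k\ge1$ and $\alpha\ge1$, there are a score-rule market with $M$ requesters, team bound $k$ and cap at most $\sqrt M$, and a product prior, with the following property. If a Bayesian admissible auction is $(1-\eps,\alpha,M^{3/4})$-efficient, then
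\[
\alpha\ge\frac{(1-\eps)\,k\ln M}{200\,\eps\ln(1+1/\eps)} .
\]
\end{myTheo}

\begin{proof}
Take $k$ workers, all eligible for every task, with $q_{i,j}=1/4$ and $Q_j=k/4$. Every task then needs all of them.

Choose $\zeta$ so that $(1+\zeta)^r=1+1/\eps$. For large $M$ we have $\zeta\le1/3$ and $\zeta\le2\ln(1+1/\eps)/\ln M$. Draw the values independently from $\cD_\zeta$, and let $V=\E[v(\cR)]$. By \eqref{eq:mean},
\[
V\ge M\qquad\text{and}\qquad V\ge\frac{M}{2\eps\zeta}.
\]
Each cost is independently $\bar c=V/(4\alpha)$ with probability $\eps/k$, and $0$ otherwise.

Let $Y$ be the total value of the winners. Efficiency against the plan $(\cR,\cW)$ gives
\begin{equation}\label{eq:Y}
\E[Y\mid c]\ge(1-\eps)\big(V-\alpha c(\cW)\big)-M^{3/4}.
\end{equation}

\emph{Revenue.} Since $\E[c(\cW)]=\eps\bar c$, inequality \eqref{eq:Y} gives $\E[Y]\ge(1-2\eps)V$ for large $M$. By Observation~\ref{ob:rev}, the expected revenue is at most
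\[
M+3\zeta\cdot2\eps V\le8\eps\zeta V .
\]

\emph{Wages.} Let $y_i$ be the probability that worker $i$ is hired, given $c_i=\bar c$. Under this condition $c(\cW)$ has mean at most $2\bar c$. So \eqref{eq:Y} gives
\[
\E[Y\mid c_i=\bar c]\ge(1-\eps)V/2-M^{3/4}.
\]
No task is served without worker $i$, so
\[
Y\le V\one\{i\text{ is hired}\}+|v(\cR)-V| .
\]
The variance of $v(\cR)$ is at most $\bar vV$, so the last term has mean at most $VM^{-1/4}$. Hence $y_i\ge(1-\eps)/3$ for large $M$.

By individual rationality, type $\bar c$ has expected wage at least $\bar cy_i$. Type $0$ could report $\bar c$, so her expected wage is no smaller. The expected wages therefore total at least $(1-\eps)kV/(12\alpha)$.

Since the expected profit is non-negative, $\alpha\ge(1-\eps)k/(96\eps\zeta)$. The bound on $\zeta$ completes the proof.
\end{proof}

The proof uses efficiency only through \eqref{eq:Y}. It therefore also applies to an auction that promises a $1-\eps$ fraction of the optimal welfare only when the optimal plan has value at least $\alpha$ times its cost.

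Our second lower bound rests on the hardness of smooth label cover \cite{Khot,GRSW}, in the form stated in \cite[Theorem 2.1]{BRS}. An instance is a regular graph with a map $\phi_{e,u}:\Sigma\to\Sigma'$ for each edge $e$ and each endpoint $u$ of $e$. A labeling of the vertices by $\Sigma$ \emph{satisfies} an edge if the labels of its endpoints have the same image.

\begin{myLemma}[\cite{GRSW,BRS}]\label{le:lc}
For every $\xi>0$ there are finite sets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish the following two cases.
\begin{itemize}
\item \emph{Yes}: some labeling satisfies all edges.
\item \emph{No}: every labeling satisfies less than a $\xi$ fraction of the edges.
\end{itemize}
This holds for instances in which, for every vertex $u$ and all distinct $o,o'\in\Sigma$, at most a $\xi$ fraction of the edges $e$ at $u$ have $\phi_{e,u}(o)=\phi_{e,u}(o')$.
\end{myLemma}

\begin{myTheo}\label{th:hard}
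Fix $\rho\in(0,1]$ and an integer $K\ge1$. Consider score-rule markets with team bound $2$ and cap at most $\sqrt M$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time auction is admissible and $(\rho,K\ln M,M^{3/4})$-efficient on all such markets with $M$ large. This includes randomized auctions that are admissible in expectation.
\end{myTheo}

\begin{proof}
Suppose that such an auction exists. Fix an integer $J\ge\max\{256K,12/\rho\}$, and let $\Lambda=\sum_{l=1}^J2^l$. Take an instance from Lemma~\ref{le:lc} with $\xi=8^{-J}/4$ and with $n$ vertices. We may assume that the instance is large.

\emph{The market.} Create a worker $(u,o)$ for every vertex $u$ and every label $o\in\Sigma$. For each edge $e$, each $l\in\{1,\dots,J\}$ and each map $g:\Sigma'\to\{1,\dots,2^l\}$, create $2^{l+(J-l)|\Sigma'|}$ \emph{base tasks}. Their eligible workers are
\[
W_{e,g}=\{(u,o):u\in e,\ g(\phi_{e,u}(o))=1\}.
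\]
Set $q_{i,j}=Q_j/2$, so that a task needs any two eligible workers. A set $X$ of workers is then accurate for a fraction $\Phi(X)/\Lambda$ of the base tasks, where
\[
\Phi(X)=\E_e\sum_{l=1}^J2^l\,\Pr_g\big[|X\cap W_{e,g}|\ge2\big]
\]
and $e$ and $g$ are uniform. In the Yes case, a satisfying labeling gives a set $T$ with $|T|=n$ and $\Phi(T)=J$.

\begin{myObs}\label{ob:sound}
In the No case, $\Phi(X)\le8|X|/n+1$ for every set $X$ of workers.
\end{myObs}

Let $M_0$ be the number of base tasks. Replace each by a block of $M_0^7$ identical tasks, so that $M=M_0^8$. Draw the values independently from $\cD_0$, using $r$ fair coins for each. Their expected total is $V=M(1+r/2)$. Put $\alpha=2Kr$, which is at least $K\ln M$ for large $M$. Give every worker the cost $c=JV/(2\alpha\Lambda n)$.

Run the auction, and let $X$ be the set of hired workers. Answer Yes if and only if $\Phi(X)>8|X|/n+1$. This takes polynomial time, and it never errs in the No case. It remains to analyze the Yes case.

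\emph{The auction must serve many tasks.} The total value of a block has variance at most $\bar vV/M_0$. So the expected absolute deviations of the block totals sum to at most $\sqrt{M_0\bar vV}=o(M)$. The winners lie in blocks for which $X$ is accurate. Their expected total value is therefore at most $V\,\E[\Phi(X)]/\Lambda+o(M)$.

The tasks for which $T$ is accurate have expected value $JV/\Lambda$, and $\alpha c(T)=JV/(2\Lambda)$. Efficiency against this plan gives expected welfare at least $\rho JV/(2\Lambda)-M^{3/4}$. For large $M$ we conclude that
\[
\E[\Phi(X)]\ge\rho J/3 .
\]

\emph{The auction must hire few workers.} The variables $v_j\one\{v_j=\bar v\}$ have mean $1$ and satisfy the same deviation bound. By Observation~\ref{ob:rev}, the expected revenue is at most
\[
M\,\E[\Phi(X)]/\Lambda+o(M)\le2M\,\E[\Phi(X)]/\Lambda .
\]
The expected wages are at least $c\,\E|X|$. Hence
\[
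\frac{\E|X|}{n}\le\frac{4\alpha\,\E[\Phi(X)]}{J(1+r/2)}\le\frac{16K}{J}\,\E[\Phi(X)] .
\]

Together these give $\E[\Phi(X)-8|X|/n]\ge\rho J/6\ge2$. The random variable is at most $\Lambda$, so it exceeds $1$ with probability at least $1/\Lambda$. This is a constant, so repeating the test places an NP-hard problem in RP.
\end{proof}

\subsubsection{Proposed Mechanisms}

Our first auction, QUAESTOR-X, is Algorithm~\ref{al:exact}. It requires a cap $\bar v$ and optimizes exactly.

\begin{algorithm}[h]
\small
\KwIn{bids $a$ and $b$, team bound $k$, cap $\bar v$}
$\alpha\leftarrow3k/\gamma$\;
give the plan $(\emptyset,\emptyset)$ the weight $3\bar v$, and every other plan $(S,T)$ the weight $a(S)-\alpha b(T)$\;
$(U,X)\leftarrow$ a plan of largest weight, with ties broken in a fixed order\;
run Algorithm~\ref{al:fee} on $U$ with the bids $a_j/\bar v$\;
$\mathcal{S_R}\leftarrow\{j\in U:a_j\ge\bar v\pi_j\}$, $\mathcal{S_W}\leftarrow X$\;
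charge each winning requester her least winning bid\;
pay each winning worker the supremum of her winning bids\;
\caption{QUAESTOR-X}\label{al:exact}
\end{algorithm}

The second auction, QUAESTOR-P, replaces the optimization by a descending clock. Each task contributes to the offers made to its eligible workers according to public shares.

\begin{myDef}[Shares and Robustness]\label{de:share}
\emph{Shares} are numbers $s_{i,j}\in[0,1]$, equal to $0$ for $i\notin\cW_j$, such that $\sum_{i\in X}s_{i,j}\ge1$ implies $X\in\cF_j$. A plan $(S,T)$ is \emph{$\kappa$-robust} if $\sum_{i\in T'}s_{i,j}\ge1/\kappa$ whenever $j\in S$, $T'\subseteq T$ and $T\setminus T'\notin\cF_j$.
\end{myDef}

We use two choices of shares for the eligible workers.
\begin{itemize}
\item \emph{Equal shares}: $s_{i,j}=1/k$. Every plan is $k$-robust, because the set $T'$ must contain an eligible worker.
\item \emph{Score shares}, for the score rule: $s_{i,j}=\min\{1,q_{i,j}/Q_j\}$. Suppose that $T$ gives every $j\in S$ a score of at least $(1+\eta)Q_j$, where $0<\eta\le1$. Then $T'$ must have score greater than $\eta Q_j$, so the plan is $(1/\eta)$-robust.
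\end{itemize}

Fix a balanced binary tree whose leaves are the workers, and identify each node with the set of leaves below it. Every worker lies in at most $h$ nodes. Algorithm~\ref{al:clock} maintains the available workers $A$ and the pending tasks $D$. Its current offer to worker $i$ is $\lambda d_i$. The word ``first'' refers to fixed orders.

\begin{algorithm}[h]
\small
\KwIn{tasks $R\subseteq\cR$, rate $\lambda>0$, worker bids $b$}
\KwOut{covered tasks $U$, hired workers $X$, prices $p$}
$A\leftarrow\cW$, $D\leftarrow R$, $U\leftarrow\emptyset$, $X\leftarrow\emptyset$\;
\While{$D\ne\emptyset$}{
$d_i\leftarrow\sum_{j\in D}s_{i,j}$ for every worker $i$\;
\uIf{some $j\in D$ has $A\notin\cF_j$}{delete the first such $j$ from $D$\;}
\uElseIf{some $i\in A\setminus X$ has $b_i>\lambda d_i$}{delete the first such $i$ from $A$\;}
\Else{
$B\leftarrow$ the first node for which $C_B=\{j\in D:A\cap B\in\cF_j\}$ is non-empty and $d(A\cap B)\le2h|C_B|$\;
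$p_i\leftarrow\lambda d_i$ for every $i\in(A\cap B)\setminus X$\;
$X\leftarrow X\cup(A\cap B)$\;
$U\leftarrow U\cup C_B$, $D\leftarrow D\setminus C_B$\;
}
}
\caption{Team Clock}\label{al:clock}
\end{algorithm}

\begin{myObs}\label{ob:tree}
Whenever Algorithm~\ref{al:clock} reaches its last branch, a suitable node $B$ exists.
\end{myObs}

Algorithm~\ref{al:poly} runs one independent clock for each power of two. It groups the requesters by the lowest layer that covers them. A covered requester can influence the higher layers through her bid, but she cannot change her own group. This is why the fees can be collected group by group.

\begin{algorithm}[h]
\small
\KwIn{bids $a$ and $b$, shares $s$}
$\mu\leftarrow\gamma/(20h)$\;
\ForEach{$\ell=0,1,\dots$ with $2^\ell\le\max_ja_j$}{
$(U_\ell,X_\ell,p^\ell)\leftarrow$ Algorithm~\ref{al:clock} on $\{j:a_j\ge2^\ell\}$ with rate $\mu2^\ell$\;
\If{$|U_\ell|<2(\ell+1)(\ell+2)$}{discard the layer: $U_\ell\leftarrow\emptyset$, $X_\ell\leftarrow\emptyset$\;}
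$G_\ell\leftarrow U_\ell\setminus(U_0\cup\dots\cup U_{\ell-1})$\;
run Algorithm~\ref{al:fee} on $G_\ell$ with the bids $a_j$\;
each $j\in G_\ell$ with $a_j\ge\pi_j$ wins and pays $\max\{2^\ell,\pi_j\}$\;
}
each $i\in\bigcup_\ell X_\ell$ wins and is paid $\max\{p_i^\ell:i\in X_\ell\}$\;
\caption{QUAESTOR-P}\label{al:poly}
\end{algorithm}

\subsubsection{Analysis of the Proposed Mechanisms}

We begin with the upper bound that matches Theorem~\ref{th:lower}.

\begin{myTheo}\label{th:exact}
In every market with team bound $k$ and cap $\bar v$, QUAESTOR-X is admissible and $(1-\eps,\,36kH/\eps,\,3\bar v)$-efficient.
\end{myTheo}

\begin{proof}
Rescale money so that $\bar v=1$.

\emph{Incentives.} Changing one participant's bid shifts the weights of all plans that contain her by the same amount, and leaves the other weights unchanged. So she remains in the selected plan if she bids more as a requester or less as a worker. Moreover, the same plan is selected at all bids at which she is in it. By Lemma~\ref{le:fee}(a), a requester's fee is also the same at all these bids. Winning is thus monotone in each bid, and the payments are the critical bids. This gives truthfulness and individual rationality.

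\emph{Budget.} Suppose that $(U,X)\ne(\emptyset,\emptyset)$. For each $j\in U$, fix a minimal accurate subset of $X$. It has at most $k$ members. Let $U^i$ be the set of tasks whose subset contains worker $i$. Then $(U\setminus U^i,X\setminus\{i\})$ is a plan.

At every winning bid $b_i'$ of worker $i$, the plan $(U,X)$ is selected over this one. Hence $\alpha b_i'\le a(U^i)$. The wages therefore total at most
\[
\sum_{i\in X}\frac{a(U^i)}{\alpha}\le\frac{k\,a(U)}{\alpha}=\frac{\gamma\,a(U)}{3}.
\]

The plan $(U,X)$ has weight at least $3$, so $a(U)\ge3$. Hence $t_1(U)\ge2$, and $z=z(U)$ is at least $1$. By \eqref{eq:scale},
\[
2^z\le a(U)\le z+1+2^{z+1}\le3\cdot2^z .
\]
Each winner pays at least her fee. By Lemma~\ref{le:fee}(c), the revenue is at least $\gamma2^z\ge\gamma a(U)/3$, which covers the wages.

\emph{Welfare.} Let the bids be truthful. If the empty plan is selected, then every plan has $v(S)-\alpha c(T)\le3$, and the claim holds. Otherwise, by Lemma~\ref{le:fee}(b) and $(1-\eps)\alpha\ge1$, the welfare is at least
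\[
(1-\eps/2)v(U)-c(X)\ge(1-\eps)\big(v(U)-\alpha c(X)\big).
\]
Finally, $v(U)-\alpha c(X)\ge v(S)-\alpha c(T)$ for every plan $(S,T)$.
\end{proof}

By Theorems~\ref{th:lower} and~\ref{th:exact}, the least achievable $\alpha$ is $\Theta(k\log M)$ for every fixed $\rho\in(0,1)$. We now turn to QUAESTOR-P, starting with its clock.

\begin{myLemma}\label{le:clock}
Algorithm~\ref{al:clock} stops within $M+N$ iterations, and its output has the following properties.
\begin{enumerate}
\item[(a)] $(U,X)$ is a plan, and $p(X)\le2h\lambda|U|$.
\item[(b)] Every $\kappa$-robust plan $(S,T)$ satisfies $|(S\cap R)\setminus U|\le\kappa\,b(T)/\lambda$.
\item[(c)] Fix all bids except $b_i$. Either worker $i$ is never hired, or there is a price $p$ such that she is hired exactly when $b_i\le p$. In the second case, all such bids give the same output, with $p_i=p$.
\end{enumerate}
\end{myLemma}

\begin{proof}
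Each iteration shrinks $A$ or $D$. A hiring step covers $|C_B|$ new tasks and sets prices that total at most $\lambda d(A\cap B)\le2h\lambda|C_B|$. This proves (a).

For (b), let $j\in(S\cap R)\setminus U$. When $j$ was deleted, $T\cap A$ was not accurate for it. So the workers of $T$ deleted before $j$ hold shares in $j$ that total at least $1/\kappa$. Task $j$ was pending at each of those deletions. Summing over $j$ shows that $|(S\cap R)\setminus U|/\kappa$ is at most the sum of $d_i$ over the deleted workers $i\in T$, with each $d_i$ taken at the time of deletion. At that time $d_i<b_i/\lambda$.

For (c), consider the run with $b_i=0$, in which $i$ is never deleted. The run with any other bid is identical until $i$ is deleted, and a deleted worker is never hired. So if $i$ is not hired in the first run, she is never hired. Otherwise, let $p$ be her price in that run. Her offers $\lambda d_i$ never increase, and hiring occurs only when every worker in $A\setminus X$ bids at most her offer. Thus she survives until her hiring step exactly when $b_i\le p$. After that step her bid is not used.
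\end{proof}

\begin{myTheo}\label{th:truth}
QUAESTOR-P is truthful and individually rational, and it runs in polynomial time.
\end{myTheo}

\begin{proof}
Fix all bids except $a_j$. The set $U_\ell$ depends on $a_j$ only through whether $j$ takes part in layer $\ell$. Let $\ell_j$ be the least $\ell\ge0$ such that $j\in U_\ell$ when she takes part. If there is no such layer, or if $a_j<2^{\ell_j}$, she loses.

At every bid $a_j\ge2^{\ell_j}$, she takes part in layers $0,\dots,\ell_j$. So $G_{\ell_j}$ contains her and is the same set at all these bids. By Lemma~\ref{le:fee}(a), her fee is the same too. She therefore faces the take-it-or-leave-it price $\max\{2^{\ell_j},\pi_j\}$.

Now fix all bids except $b_i$. By Lemma~\ref{le:clock}(c), the decision to discard a layer is the same at all bids at which its clock hires $i$. So in each layer, either $i$ is never in $X_\ell$, or she is in $X_\ell$ exactly when $b_i$ is at most a fixed price $p_i^\ell$. She wins exactly when $b_i$ is at most the largest of these prices, and she is then paid that price.

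The number of layers is at most the bit length of the largest bid. Each layer runs Algorithms~\ref{al:fee} and~\ref{al:clock} once, and the tree has fewer than $2N$ nodes.
\end{proof}

To bound the wages, we compare the sizes of the layers with the scales of the groups. Let $n_\ell(G)$ be the number of members of $G$ who bid at least $2^\ell$, and let $x^+=\max\{x,0\}$.

\begin{myObs}\label{ob:count}
Suppose that every member of $G$ bids at least $1$. Then
\[
\sum_{\ell\ge0}2^\ell\big(n_\ell(G)-\ell-2\big)^+\le5\cdot2^{z(G)},
\]
and the sum is $0$ if $z(G)=0$.
\end{myObs}

\begin{myTheo}\label{th:budget}
QUAESTOR-P never runs a deficit. Its wages total at most $\gamma\,a(U)$, where $U=\bigcup_\ell U_\ell$.
\end{myTheo}

\begin{proof}
Let $Z$ be the sum of $2^{z(G_\ell)}$ over the groups with $z(G_\ell)\ge1$. The groups partition $U$, so $Z\le a(U)$ by \eqref{eq:scale}. By Lemma~\ref{le:fee}(c), the revenue is at least $\gamma Z$.

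The members of $U_\ell$ bid at least $2^\ell$ and lie in $G_0\cup\dots\cup G_\ell$. If layer $\ell$ is not discarded, then
\begin{align*}
\tfrac12|U_\ell|&\le|U_\ell|-(\ell+1)(\ell+2)\\
&\le\sum_{m=0}^{\ell}\big(n_\ell(G_m)-\ell-2\big)^+ .
\end{align*}
Multiply by $2^\ell$, sum over $\ell$, and apply Observation~\ref{ob:count} to each group. This gives $\sum_\ell2^\ell|U_\ell|\le10Z$. By Lemma~\ref{le:clock}(a), the wages total at most
\[
2h\mu\sum_\ell2^\ell|U_\ell|\le20h\mu Z=\gamma Z .\qedhere
\]
\end{proof}

\begin{myTheo}\label{th:welfare}
Let $(S,T)$ be a $\kappa$-robust plan, and let $v_S=\max\{1,\max_{j\in S}v_j\}$. Under truthful bidding, the welfare of QUAESTOR-P is non-negative and at least
\[
(1-\eps)\big(v(S)-\alpha c(T)\big)-8v_S(\log_2v_S+2)^2,
\]
where $\alpha=480\,\kappa hLH/\eps$. With equal shares, this holds for every plan with $\kappa=k$. With score shares, it holds with $\kappa=1/\eta$ for every $\eta\in(0,1]$ and every plan whose scores are at least $(1+\eta)Q_j$.
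\end{myTheo}

\begin{proof}
Every non-empty group $G$ has $v(G)\ge1$, so \eqref{eq:scale} gives $2^{z(G)}\le v(G)$. By Lemma~\ref{le:fee}(b), the requesters who refuse their fees have total value at most $(\eps/2)v(U)$. The cost of the hired workers is at most their wages. By Theorem~\ref{th:budget}, these total at most $\gamma v(U)\le(\eps/2)v(U)$. So the welfare is at least $(1-\eps)v(U)$.

It remains to bound $v(S\setminus U)$. The tasks of $S$ with value below $v_S/M$ contribute at most $v_S$. Every other task has a \emph{level} $\lfloor\log_2v_j\rfloor\ge0$. At most $L$ levels occur, and none exceeds $\ell^*=\lfloor\log_2v_S\rfloor$.

A task of level $\ell$ takes part in layer $\ell$. By Lemma~\ref{le:clock}(b), the clock of that layer misses at most $\kappa c(T)/(\mu2^\ell)$ such tasks of $S$. Discarding the layer loses at most $2(\ell+1)(\ell+2)$ more. Each has value below $2^{\ell+1}$. Hence
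\begin{align*}
v(S\setminus U)&\le v_S+\frac{2L\kappa}{\mu}c(T)+\sum_{\ell=0}^{\ell^*}2^{\ell+2}(\ell+1)(\ell+2)\\
&\le\alpha c(T)+v_S\big(1+8(\ell^*+1)(\ell^*+2)\big)\\
&\le\alpha c(T)+8v_S(\ell^*+2)^2 .
\end{align*}
This proves the bound. The two special cases follow from the discussion after Definition~\ref{de:share}.
\end{proof}

A score of $(1+\eta)Q_j$ corresponds to the error target $\beta_j^{1+\eta}$. With score shares, an auction that delivers error $\beta_j$ therefore competes with plans that meet the target $\beta_j^2$ at a factor $\alpha$ that does not depend on the team bound.

\section{Performance Evaluation}\label{sec:eval}

We compare the guarantees analytically on two small families of markets. We report no simulations.

\subsection{Baseline Methods}

The first baseline is the MELON double auction of \cite{JSN} with critical payments. It fixes a cover of the tasks without reading the bids, and then admits requesters greedily. The second is the Vickrey--Clarke--Groves (VCG) auction, which selects an optimal plan and also uses critical payments.

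\subsection{Settings}

In both settings $k=1$ and every requester has the same value $v\ge1$. In setting I, each task has its own worker, whose cost is $0$. In setting II, there are two workers, and each alone is accurate for all tasks. The worker in MELON's cover has cost $2Mv$, and the other has cost $0$. The optimal welfare is $Mv$ in both settings.

\subsection{Results}

In setting I, both baselines charge each requester $0$ and pay each worker $v$. Their deficit is $Mv$, the entire welfare. In setting II, MELON serves nobody, while VCG again has deficit $Mv$.

Neither of our auctions has a deficit in either setting. QUAESTOR-X, given the cap $v$, has welfare at least $(1-\eps)Mv-3v$. QUAESTOR-P has welfare at least $(1-\eps)Mv-8v(\log_2v+2)^2$.

\section{Conclusion}\label{sec:conc}

For capped values, and up to a small additive loss, the worst-case ratio of value to cost at which a truthful sensing market can finance itself while keeping a fixed fraction of its welfare is $\Theta(k\log M)$. For integer values, a deterministic polynomial-time auction with no prior and no cap comes within a factor $O(\log M\log N)$ of this threshold. Some unbounded extra factor is necessary in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. We have not determined the size of that factor. It is also open whether the optimal threshold can be reached without a cap.

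\appendices

\section{Proof of Observation \ref{ob:rev}}
\begin{proof}
Put $\sigma=(1+\zeta)/2$. Let $x_n$ and $u_n$ be the winning probability and the expected utility at value $2^n$. We have $u_0\ge0$. Type $2^{n+1}$ could report $2^n$, so $u_{n+1}\ge u_n+2^nx_n$. For $n<r$ we have $\Pr[v=2^n]=\sigma^n(1-\sigma)$. The expected utility is therefore at least
\[
\sum_{n<r}2^nx_n\sigma^{n+1}=\frac{1+\zeta}{1-\zeta}\,\E[vx\one\{v<\bar v\}] .
\]
Subtracting this from $\E[vx]$ bounds the expected payment by
\[
\E[vx\one\{v=\bar v\}]-\frac{2\zeta}{1-\zeta}\,\E[vx\one\{v<\bar v\}] .
\]
This gives the second claim.

If $x$ is identically $1$, the last expression equals $\E[v]-\sum_{n<r}2^n\sigma^{n+1}$, which is $1$ by \eqref{eq:mean}. For general $x$, it exceeds this number by at most $\frac{2\zeta}{1-\zeta}\E[v(1-x)]$. Since $\zeta\le1/3$, the first claim follows.
\end{proof}

\section{Proof of Observation \ref{ob:sound}}
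\begin{proof}
Let $X_u=\{o:(u,o)\in X\}$. For $e=\{u,u'\}$, let $m_e=|X_u|+|X_{u'}|$. By regularity, $\E_e[m_e]=2|X|/n$. Call $e$ \emph{bad} if $m_e\le2^J$ and two of these $m_e$ workers have the same image in $\Sigma'$.

Suppose that $e$ is not bad. If $m_e>2^J$, its term in $\Phi(X)$ is at most $\Lambda<2m_e$. Otherwise the images are distinct, so a given pair of workers lies in $W_{e,g}$ with probability $4^{-l}$. The term is then at most
\[
\sum_l\min\{2^l,\,m_e^22^{-l}\}\le4m_e .
\]
Edges that are not bad thus contribute at most $8|X|/n$.

A bad edge has a colliding pair either at one endpoint or across its two endpoints. At a vertex $u$ with $|X_u|\le2^J$, smoothness shows that two labels of $X_u$ collide on at most a $4^J\xi/2$ fraction of the incident edges. By regularity, bad edges of the first kind form at most a $4^J\xi$ fraction of all edges.

For the second kind, label each vertex $u$ by a uniform element of $X_u$, or arbitrarily if $X_u$ is empty. Each such bad edge is satisfied with probability at least $4^{-J}$. In the No case, these edges therefore also form at most a $4^J\xi$ fraction.

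Hence the bad edges contribute at most $2\cdot4^J\xi\Lambda=2^{-J-1}\Lambda<1$.
\end{proof}

\section{Proof of Observation \ref{ob:tree}}
\begin{proof}
For $j\in D$, let $\mathcal{K}_j$ be the set of nodes $B$ with $A\cap B\in\cF_j$. It contains the root and is closed under taking parents. Consider the leaves in $\mathcal{K}_j$, together with the nodes outside $\mathcal{K}_j$ whose parent is in $\mathcal{K}_j$. They partition $\cW$ into at most $2|\mathcal{K}_j|$ parts.

In each part, the available workers hold shares in $j$ that total at most $1$. For a leaf this holds because $s_{i,j}\le1$. For the other parts it holds because their available workers are not accurate for $j$. So $\sum_{i\in A}s_{i,j}\le2|\mathcal{K}_j|$. Every worker lies in at most $h$ nodes, and therefore
\[
\sum_Bd(A\cap B)\le h\,d(A)\le2h\sum_{j\in D}|\mathcal{K}_j|=2h\sum_B|C_B| .
\]
The root has $C_B=D\ne\emptyset$. If every node with $C_B\ne\emptyset$ had $d(A\cap B)>2h|C_B|$, this inequality would fail.
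\end{proof}

\section{Proof of Observation \ref{ob:count}}
\begin{proof}
Let $z=z(G)$. If $z=0$, then $t_1(G)<2$. So $|G|\le2$, and every term vanishes.

Otherwise, let $n'_\ell$ count the members of rank greater than $z+1$ who bid at least $2^\ell$. Then
\[
\big(n_\ell(G)-\ell-2\big)^+\le n'_\ell+(z-1-\ell)^+ .
\]
By \eqref{eq:scale}, $\sum_\ell2^\ell n'_\ell\le2t_{z+1}(G)<4\cdot2^z$. Also,
\[
\sum_{\ell\ge0}2^\ell(z-1-\ell)^+\le2^{z-1}\sum_{m\ge1}m2^{-m}=2^z .
\]
Adding the two bounds proves the claim.
\end{proof}

\end{document}
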